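\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hiding an Edge in an Ising Model:\\ A Nearly Linear Lower Bound under Bounded Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exponent of $n$ in the sample complexity of learning Ising models with bounded covariance. Gaitonde and Mossel [STOC'24] proved that $O(n\log n)$ independent samples recover every coupling of a zero-field model on $n$ spins to constant accuracy, if the covariance matrix has bounded operator norm and the rows of the interaction matrix have bounded $\ell_2$ norm. One might expect much better: bounded-width models need $O(\log n)$ samples, and the corresponding Gaussian problem needs $n^{1-\Omega(1)}$. We prove the following.
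\begin{enumerate}
\item Their exponent is optimal. Deciding whether one specified coupling equals $0$ or $1$ requires $n^{1-o(1)}$ samples, even when the interaction and covariance matrices both have operator norm at most an absolute constant. The bound is information-theoretic.
\item The obstruction is specific to independent samples. Under the same assumptions, a stationary Glauber trajectory with $O(1)$ updates per site decides the question.
\end{enumerate}
The hard instances are fully observed models that behave as if they had latent variables. These variables are stored, under a random key, in the pure states of a locally testable Hadamard code.
\end{abstract}

\section{Introduction}

We study how many samples are needed to find the strong edges of an Ising model. A symmetric matrix $A\in\R^{n\times n}$ with zero diagonal defines the zero-field model
\[
\mu_A(X)\propto\exp\left(\tfrac12X^TAX\right),\qquad X\in\{-1,1\}^n.
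\]
The learner receives independent samples and must approximate the entries of $A$. If every row has $\ell_1$ norm at most $\lambda$, then $e^{O(\lambda)}\log n$ samples give constant accuracy \cite{KM,WSD}, and this form of dependence is necessary \cite{SW}.

The $\ell_1$ assumption excludes dense models such as spin glasses. Gaitonde and Mossel replaced it with a structural assumption on the measure. If the rows of $A$ have $\ell_2$ norm at most $C_1$ and $\|\Cov(\mu_A)\|_\op\le C_2$, then logistic regression recovers every entry to within $\varepsilon$, with high probability, from
\begin{equation}\label{eq:gm}
O_{C_1,C_2}\left(n\log n/\varepsilon^4\right)
\end{equation}
samples \cite[Corollary 6.3]{GM}. This is the reduction behind their result for the Sherrington--Kirkpatrick model.

There are two reasons to doubt that the factor $n$ belongs in \eqref{eq:gm}. First, each row has only $O(1)$ entries of constant size, so an answer for one row takes $O(\log n)$ bits. The factor $n$ enters the proof when an $\ell_2$ ball is enclosed in an $\ell_1$ ball of radius $O(\sqrt n)$.

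Second, the exponent can be improved for Gaussians. Kong and Valiant \cite{KV} estimate the residual variance of a well-conditioned dense regression to any fixed accuracy with $n^{1-\Omega(1)}$ samples. For a Gaussian vector $X$ with precision matrix $M$ and a unit vector $w$, the number $1/(w^TMw)$ is the residual variance of $\ip wX$ given the orthogonal coordinates. Taking $w=(e_1\pm e_2)/\sqrt2$ gives an estimate of $M_{12}$ from $n^{1-\Omega(1)}$ samples whenever $M$ and $M^{-1}$ have bounded norm.

\begin{question}\label{q:main}
At constant accuracy, can Ising models with bounded rows and bounded covariance be learned from $n^{1-\Omega(1)}$ samples?
\end{question}

\subsection{Our Results}

The answer is no, even for a single edge of unit strength whose location is given.

\begin{thm}[Theorem \ref{thm:main}, informal]\label{thm:intro}
There is an absolute constant $C_*$ with the following property. Any test that distinguishes $A_{12}=0$ from $A_{12}=1$ with probability $2/3$, for all models with $\|A\|_\op\le C_*$ and $\|\Cov(\mu_A)\|_\op\le C_*$, requires $n^{1-o(1)}$ independent samples.
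\end{thm}

The test may use unlimited computation. In the hard instances, it even knows every coupling other than $A_{12}$ in advance, to within $n^{-1/2+o(1)}$. Since the operator norm bounds the $\ell_2$ norm of each row, Theorem \ref{thm:intro} and \eqref{eq:gm} give the following.

\begin{cor}
For fixed $C_1,C_2\ge C_*$ and fixed $0<\varepsilon<1/2$, the minimax sample complexity of entrywise $\varepsilon$-accurate recovery in the class of Gaitonde and Mossel is $n^{1+o(1)}$. Node-wise logistic regression attains it.
\end{cor}

Gaitonde and Mossel also study learning from dynamics. For bounded width, their bound on the number of updates per site essentially equals the known bound on the number of independent samples. Under the covariance assumption, the two kinds of data are very different.

\begin{thm}[Proposition \ref{prop:dyn}, informal]
For every model with bounded rows and bounded covariance, a stationary Glauber trajectory with $O(1)$ updates per site determines $A_{12}$ to any fixed accuracy with probability $0.9$.
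\end{thm}

This second statement is a short application of the update-pattern method of \cite{BGS,GMM}. Its interest lies in the comparison with Theorem \ref{thm:intro}.

\subsection{Other Related Work}

The closest lower bounds are Gaussian. Kong and Valiant \cite{KV} match their estimator with lower bounds of the form $n^{1-\Theta(1/\log(1/\varepsilon))}$ for well-conditioned covariance and $n^{1-\Theta(\sqrt\varepsilon)}$ for bounded covariance. These exponents approach $1$ only as $\varepsilon\to0$. Eldan \cite{Eldan} proves a linear lower bound for entries of a precision matrix with no conditioning assumption. By the upper bound above, Theorem \ref{thm:intro} has no Gaussian counterpart.

For Ising models, Devroye, Mehrabian, and Reddad \cite{DMR} determine the minimax rate in total variation, a loss to which all of the weak couplings contribute. After \cite{GM}, Chandrasekaran and Klivans \cite{CK} learned random models at low temperature. Daskalakis, Kandiros, and Yao \cite{DKY} improved the rates in Frobenius norm and total variation under functional inequalities. We know of no published superlogarithmic lower bound for Question \ref{q:main}. The separation between dynamics and independent samples in \cite{GMM} is computational and concerns higher-order interactions.

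\medskip\noindent\textbf{Organization.} Section \ref{sec:overview} describes the construction and the sources of its tools, and Section \ref{sec:prelim} collects preliminaries. Sections \ref{sec:latent} and \ref{sec:register} build the two components, which Section \ref{sec:hard} assembles. Section \ref{sec:info} proves the lower bound, and Section \ref{sec:dyn} treats dynamics.

\section{Technical Overview}\label{sec:overview}

\noindent\textbf{Heavy Tails Defeat Low-Order Statistics.} Couple two spins $x_1,x_2$ weakly to $b$ bits $y_1,\dots,y_b$, and to each other with strength $s\in\{0,1\}$. For any $k$, we choose the law of $y$ so that $x$ together with any $k$ of the bits has a law that does not depend on $s$. The covariance bound is independent of $k$, because moments of order three and higher can be corrected by distant atoms that contribute almost no variance. Moment matching is a standard source of lower bounds \cite{VV,KV}, and the property obtained is $k$-wise indistinguishability \cite{BIVW}. Two problems remain: the law of $y$ is not an Ising model, and a learner who sees all of $y$ finds $s$ by regression.

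\medskip\noindent\textbf{Encryption by Pure States.} A \emph{register} is a bounded-degree Ising model on $O(K)$ spins whose $2K$ pure states surround the signed Hadamard codewords. Orthogonality of the codewords keeps the covariance bounded. We build it from the linearity test \cite{BLR,BCHKS}, sparsified at random as in \cite{GS}, with parities represented by auxiliary spins as in \cite{BKM}. A secret key assigns a random \emph{color} to each codeword. Every odd function of the color can be read, up to thermal noise, by a linear form in the spins. Colors in different registers can therefore interact through weak dense couplings. The learner sees the codewords but not their colors. With $K^{1-\delta}$ samples, the graph joining samples to their codewords is a forest, and each sample shares at most $k\approx1/\delta$ codewords with other samples.

\medskip\noindent\textbf{An Arbitrary Law from a One-Time Pad.} A register holding all of $y$ could impose any law on $y$, but one repeated codeword would then expose statistics of all $b$ bits. We instead split $y$ into random shares held by two registers, in the spirit of private circuits \cite{ISW}. The interaction between these two registers imposes the law. The shares can be rerandomized by a group action, and on a forest this symmetry removes them from the likelihood exactly.

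\medskip\noindent\textbf{Thermal Noise.} The fluctuations inside a pure state also respond to the secret couplings. We control them with a polymer expansion, as is done for expanders in \cite{JKP}. We then simulate them from very noisy bits, using the birth-and-death chain of \cite{FFG} and Gaussian cloning \cite{BBH}. Information percolation \cite{PW,AB} replaces the noisy bits by a sparse set of exact bits. These add edges to the graph, but it remains a forest.

\section{Preliminaries and Notation}\label{sec:prelim}

The letter $C$ denotes absolute constants, which never depend on $k$. The notation $O,\tO,o$ refers to $K\to\infty$ with $k$ and $b$ fixed; it may depend on both, and $\tO$ also hides powers of $\log K$. A quantity is \emph{negligible} if it is $K^{-\omega(1)}$. We write $\odot$ for the entrywise product.

We use that squared Hellinger distance is jointly convex, subadditive over products, and nonincreasing under Markov kernels. For a uniform bit $s$, the mutual information between $s$ and an observation tends to zero if and only if the total variation distance between the two conditional laws does.

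A \emph{polymer model} consists of finitely many polymers $\gamma$ with sizes $|\gamma|>0$, weights $\lambda_\gamma\ge0$, and a symmetric, reflexive incompatibility relation $\not\sim$. Its partition function $\Xi$ sums $\prod\lambda_\gamma$ over pairwise compatible sets. For a multiset $\Gamma$ of polymers, let $\lambda^\Gamma$ be the product of its weights and $\|\Gamma\|$ the sum of its sizes. Write $\Gamma\not\sim\gamma$ if some member of $\Gamma$ is incompatible with $\gamma$.

\begin{fact}[Koteck\'y--Preiss \cite{KP}; see \cite{JKP} for this form]\label{fact:kp}
Suppose $a\ge0$ and $\sum_{\gamma'\not\sim\gamma}\lambda_{\gamma'}e^{(1+a)|\gamma'|}\le|\gamma|$ for all $\gamma$. Then $\log\Xi=\sum_\Gamma\varphi(\Gamma)\lambda^\Gamma$, with coefficients $\varphi(\Gamma)$ that do not depend on the weights, and $\sum_{\Gamma\not\sim\gamma}|\varphi(\Gamma)|\lambda^\Gamma e^{a\|\Gamma\|}\le|\gamma|$ for all $\gamma$.
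\end{fact}

\begin{fact}[Hanson--Wright; see \cite{RV}]\label{fact:hw}
If $\xi$ is uniform on $\{-1,1\}^N$ and $\|S\|_\op\le1$, then $\Pr(|\xi^TS\xi-\mathrm{tr}\,S|>t\sqrt N)\le2e^{-t^2/C}$ for $0\le t\le\sqrt N$.
\end{fact}

\begin{fact}[{Polyanskiy--Wu \cite[Theorem 3 and Remark 3]{PW}}]\label{fact:pw}
Let $s$, $\mathcal O$, and finitely many signs $\xi_e$ be discrete random variables with any joint law, and let $0<\eta\le1/2$. Independently for each $e$, let $Y_e\sim\mathcal N(\eta\xi_e,1)$, and let $\widetilde Y_e$ equal $\xi_e$ with probability $2\eta^2$ and an erasure symbol otherwise. Then $I(s;\mathcal O,Y)\le I(s;\mathcal O,\widetilde Y)$.
\end{fact}

The cited theorem requires the KL contraction coefficient of $\xi_e\mapsto Y_e$ to be at most $2\eta^2$. To check this, note that $|Y_e|$ is independent of $\xi_e$, and that given $|Y_e|$ the channel is binary symmetric with coefficient $\tanh^2(\eta Y_e)$. The mean of this coefficient is at most $\eta^2(1+\eta^2)$.

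\section{Two Indistinguishable Latent Models}\label{sec:latent}

In this section we construct the models that will be encrypted. Their size depends only on $k$.

\subsection{Matching Marginals}

Let $b=8\ell^2$ for an integer $\ell$. Split $[b]$ into two equal halves, and let $\iota(i)\in\{1,2\}$ be the half containing $i$. For $y\in\{-1,1\}^b$, let $\zeta(y)\in\R^2$ consist of the sums of $y$ over the two halves, each divided by $2\ell$.

\begin{lem}\label{lem:match}
For every $k\ge3$ and all sufficiently large $\ell$, there are even functions $F_0,F_1:\{-1,1\}^b\to[1,\infty)$ such that the laws
\[
P_s(x,y)\propto F_s(y)\exp\big(sx_1x_2+\ip x{\zeta(y)}\big),\qquad x\in\{-1,1\}^2,
\]
have the following properties.
\begin{enumerate}
\item For $|S|\le k$, the pair $(x,y_S)$ has the same law under $P_0$ and $P_1$.
\item Both $\|\E_{P_s}yy^T\|_\op$ and the uniform average of $F_s$ are at most $C$.
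\end{enumerate}
\end{lem}

\begin{proof}
Let $q_s(x|\zeta)\propto\exp(sx_1x_2+\ip x\zeta)$ be the desired conditional law of $x$. Let $\pi_*$ be the law of $\zeta(y)$ for uniform $y$, reweighted by $\cosh\zeta_1\cosh\zeta_2$ and normalized. Each moment of $\pi_*$ is bounded uniformly in $\ell$. By the central limit theorem, $\pi_*$ converges as $\ell\to\infty$ to a law with positive density. For finite measures $\pi_0,\pi_1$ on the range of $\zeta$ and multi-indices $\alpha$, define the discrepancies
\[
D_{x,\alpha}=\int\zeta^\alpha q_1(x|\zeta)\,d\pi_1-\int\zeta^\alpha q_0(x|\zeta)\,d\pi_0.
\]

\emph{A repair step.} Suppose that $|D_{x,\alpha}|\le D$ for $|\alpha|\le k$ and that $D_{x,\alpha}=0$ for $|\alpha|<r$. Take an integer $R$ large in terms of $k,D$, and then take $\ell$ large. For each $x$, the grid
\[
\{(Rx_1i_1,Rx_2i_2):i_1,i_2\in[k+1]\}
\]
lies in the range of $\zeta$. By invertibility of Vandermonde matrices, it carries a signed measure $\omega_x$ with
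\[
\int(\zeta/R)^\alpha\,d\omega_x=R^{-|\alpha|}D_{x,\alpha}\qquad(|\alpha|\le k)
\]
and total variation at most $C_kDR^{-r}$, where $C_k$ depends only on $k$. Add the positive part of each $\omega_x$ to $\pi_0$ and the negative part to $\pi_1$. On the grid for $x$ we have $q_s(x|\zeta)\ge1-Ce^{-2R}$ for both $s$. Hence all discrepancies of degree at most $k$ are now at most $C_kDR^ke^{-2R}$.

The functions $\zeta^\alpha q_0(x|\zeta)$ are linearly independent on $[-1,1]^2$, since up to a common factor they are monomials times distinct exponentials. Their Gram matrix on this square under $\pi_*$ therefore has inverse bounded by $C_k$ for large $\ell$. So there is a linear combination $\psi$ of them, set to zero off the square, such that adding $\psi\pi_*$ to $\pi_0$ removes the remaining discrepancies exactly. For large $R$ we have $|\psi|\le1/4$.

\emph{Two repairs.} Start from $\pi_0=\pi_1=\pi_*$, and repair up to degree $2$ with $r=0$. All constants in this step are absolute. The discrepancies up to degree $k$ are now bounded in terms of $k$ alone, and we repair them with $r=3$. The new atoms add at most $C_kD/R\le1$ to $\int(1+\|\zeta\|_2^2)\,d\pi_s$. Thus
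\[
\pi_s\ge\pi_*/2,\qquad\int(1+\|\zeta\|_2^2)\,d\pi_s\le C.
\]
The total masses agree because $\sum_xD_{x,0}=0$. Normalize both measures and average each with its reflection under $\zeta\mapsto-\zeta$. The discrepancies remain zero, and $\pi_s\ge\pi_*/C$.

Define $P_s$ by drawing $\zeta\sim\pi_s$, then $y$ uniformly given $\zeta$, and $x\sim q_s(\cdot|\zeta)$. The conditional mean of $\prod_{i\in S}y_i$ given $\zeta$ is a polynomial of degree at most $|S|$, which proves the first property. By exchangeability within halves, $\|\E yy^T\|_\op\le\max\{2,\E\|\zeta\|_2^2\}\le C$. Finally, $P_s$ has the stated form with the even function
\[
F_s(y)=2^bP_s(y)\Big/\sum_xe^{sx_1x_2+\ip x{\zeta(y)}}.
\]
The denominator lies between $4$ and $4e\cosh\zeta_1\cosh\zeta_2$. Hence $F_s\ge1/C$, and its uniform average is at most $1/4$. Rescaling by $C$ finishes the proof.
\end{proof}

\subsection{The One-Time Pad}

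Fix $\ell=\ell(k)$ large, and let $W_s=\operatorname{arccosh}F_s$, so that $0\le W_s\le F_s$. There are $b+2$ \emph{blocks}, indexed by $[b]\cup\{\sP,\sQ\}$. Block $i$ has a \emph{color} $c_i$ in a Boolean cube $\mathcal A_i$:
\[
c_i=(c_{i,1},c_{i,2},c_{i,3})\ \ (i\in[b]),\qquad c_\sP=\big(r_\sP,(r_{i,1},r_{i,2})_{i\in[b]}\big),\qquad c_\sQ=\big(r_\sQ,(r_{i,3})_{i\in[b]}\big).
\]
Put $y_i=r_{i,1}r_{i,2}r_{i,3}$ and $u_i=c_{i,1}c_{i,2}c_{i,3}$. Define $0<a\le2/\ell$ by $\tanh^3(1)\tanh a=\tanh(1/(2\ell))$. The \emph{latent model} is $\Lambda_s(x,c)\propto e^{H_s(x,c)}$, where
\begin{equation}\label{eq:H}
H_s=sx_1x_2+r_\sP r_\sQ W_s(y)+\sum_{i\in[b]}\sum_{j=1}^3c_{i,j}r_{i,j}+a\sum_{i\in[b]}x_{\iota(i)}u_i.
\end{equation}

The \emph{features} of a block are the products of an odd number of its coordinates. They form an orthonormal basis of the odd functions on $\mathcal A_i$. Let $f_i(c_i)$ be their vector, and let $f=(x,(f_i(c_i))_i)$. Since $W_s$ is even, its Fourier expansion gives
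\[
r_\sP r_\sQ W_s(y)=\sum_{|S|\text{ even}}\widehat W_s(S)\Big(r_\sP\prod_{i\in S}r_{i,1}r_{i,2}\Big)\Big(r_\sQ\prod_{i\in S}r_{i,3}\Big).
\]
This is a matching between features of $\sP$ and features of $\sQ$, with weights $|\widehat W_s(S)|\le C$. The third term of \eqref{eq:H} is another matching, and the fourth consists of two stars of norm $2\ell a\le4$. Thus $H_s=\frac12f^TG_s^\circ f$ for a symmetric matrix with $\|G_s^\circ\|_\op\le C$. Adding the same multiple of the identity for both $s$ gives matrices $G_s$ and an absolute constant $C_0$ with
\[
\Lambda_s(x,c)\propto\exp(\tfrac12f^TG_sf),\qquad I\preceq G_s\preceq C_0I.
\]
We extend $\Lambda_s$ by the Hubbard--Stratonovich variable $\phi\sim\mathcal N(G_sf,G_s)$. Its part indexed by the features of block $i$ is $\phi_i$, and its coordinate at a single feature $\alpha$ is $\phi_\alpha$.

Let $\fG$ be the group generated by the following sign changes: flip both $r_\sP$ and $r_\sQ$; or, for one $i\in[b]$ and two values of $j$, flip both $c_{i,j}$ and $r_{i,j}$. It multiplies each feature by a sign, and we let it act on $\phi$ by the same signs. It is transitive on $\mathcal A_\sP$ and on $\mathcal A_\sQ$, and its orbits on the other $\mathcal A_i$ are the level sets of $u_i$. The only invariant features of blocks are the $u_i$.

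\begin{prop}\label{prop:latent}
The following hold under $\Lambda_s$.
\begin{enumerate}
\item The law of $(x,c,\phi)$ is $\fG$-invariant, and each $c_i$ is uniform on $\mathcal A_i$.
\item For $S\subseteq[b]$ with $|S|\le k$, the law of $(x,(u_i,\phi_{u_i})_{i\in S})$ does not depend on $s$.
\item $\|\E ff^T\|_\op\le C$ and $\|\E\phi\phi^T\|_\op\le C$.
\end{enumerate}
\end{prop}

\begin{proof}
Every monomial of $H_s$ is invariant under $\fG$ and under the global flip of $(x,c)$. Together these symmetries are transitive on each $\mathcal A_i$. This proves the first claim.

Summing over $r_\sP,r_\sQ$ produces the factor $F_s(y)$. Summing over $c_i$ for $i\in[b]$ produces
\[
1+\tanh^3(1)\tanh(a)\,x_{\iota(i)}y_i\ \propto\ \exp\big(x_{\iota(i)}y_i/(2\ell)\big).
\]
Hence $(x,y)\sim P_s$. Given $(x,y)$, the $u_i$ are independent, with laws proportional to $(1+\tanh^3(1)u_iy_i)e^{ax_{\iota(i)}u_i}$. Neither these laws nor the rows of $G_s$ indexed by the $u_i$ depend on $s$. Lemma \ref{lem:match} now gives the second claim.

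For the third, split $f$ into five groups: $x$, the features of $\sP$, the features of $\sQ$, the $c_{i,j}$, and the $u_i$. It suffices to bound the second moment matrix of each. The middle three are the identity, by $\fG$-invariance. For the last, $\E[u_i|x,y]=a_1y_i+a_2x_{\iota(i)}$ with $|a_1|\le1$ and $|a_2|\le a$. Conditional independence gives the bound $1+2\|\E yy^T\|_\op+2a^2b\le C$. Finally, $\E\phi\phi^T=G_s(\E ff^T)G_s+G_s$.
\end{proof}

\section{Hadamard Registers}\label{sec:register}

In this section we build the Ising model that stores one color. Let $K$ be a large power of two, let $V=\mathbb F_2^{\log_2K}$, and put $\chi_j(v)=(-1)^{\ip jv}$ for $j,v\in V$. The \emph{codewords} are the $2K$ vectors $\pm\chi_j\in\{-1,1\}^V$. Their pairwise Hamming distances are at least $K/2$. A \emph{check} is a four-element set $Q\subseteq V$ with sum zero, and $z$ \emph{violates} it if $\prod_{v\in Q}z_v=-1$. Multiplying $z$ by a codeword does not change which checks it violates.

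\begin{lem}\label{lem:test}
There is an absolute constant $\Delta$ such that, for large $K$, some multiset of checks has the following properties. Each point lies in at most $\Delta$ checks, and the number $\viol(z)$ of violated checks is at least the Hamming distance from $z$ to the nearest codeword.
\end{lem}

The proof is in Appendix \ref{app}. Fix these checks and a constant $\beta$, and set $\nu(z)\propto e^{-\beta\viol(z)}$.

This law is a marginal of a zero-field Ising model. For each check $Q$ and each $v\in Q$, add an auxiliary spin $z'_{Q,v}$ and the energy term
\[
t\,z'_{Q,v}\Big(\sum_{v'\in Q}z_{v'}-2z_v\Big).
\]
Summing out the four auxiliary spins gives $16\cosh^4(2t)$ if $Q$ is satisfied and $16\cosh(4t)$ otherwise. Choose $t$ so that the ratio is $e^\beta$. We call this model a \emph{register}. It has at most $(\Delta+1)K$ spins, and its interaction matrix has operator norm at most $4\Delta t$.

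Let $\Omega$ list the singletons of $V$ and the three-element subsets of each check, and put $\bar z=(\prod_{v\in\omega}z_v)_{\omega\in\Omega}$. Given $z$, the auxiliary spins are independent. Each has conditional mean an odd function of its check, so their mean vector is the image of $\bar z$ under a linear map of norm at most $C$.

Put $v_\omega=\sum_{v\in\omega}v$. Each point of $V$ equals $v_\omega$ for at most $\Delta+1$ indices $\omega$. Let $D_j$ and $\bar D_j$ be the diagonal matrices with entries $\chi_j(v)$ and $\chi_j(v_\omega)$. Multiplying $z$ by the codeword $\sigma\chi_j$ multiplies $\bar z$ by $\sigma\bar D_j$.

\subsection{Pure States}

Call two points of $V$ adjacent if they share a check. A \emph{polymer} is a nonempty connected set $\gamma$ with $|\gamma|<K/4$. Two polymers are compatible if they are disjoint and not adjacent. Identifying $\gamma$ with the vector that is $-1$ exactly on $\gamma$, give it the weight $\lambda_\gamma=e^{-\beta\viol(\gamma)}\le e^{-\beta|\gamma|}$. At most $(3e\Delta)^r$ connected sets of size $r$ contain a given point. For large $\beta$, therefore,
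\begin{equation}\label{eq:kp}
\sum_{\gamma'\not\sim\gamma}e^{-\beta|\gamma'|}e^{(1+\beta/2)|\gamma'|}\le|\gamma|.
\end{equation}

Let $\nu^+$ be the law of the vector that is $-1$ on the union of a compatible set of polymers, drawn with probability proportional to $\prod\lambda_\gamma$. On its support, $\nu^+(z)\propto e^{-\beta\viol(z)}$. Let $m,\bar m$ be the means of $z,\bar z$ under $\nu^+$, and let $\Sigma=\Cov(z)$ and $\bar\Sigma=\Cov(\bar z,z)$. Write $\nu_h^+(z)\propto e^{\ip hz}\nu^+(z)$. Finally, let $\tilde\nu$ be the law of a sample from $\nu^+$ multiplied by an independent uniform codeword.

\begin{lem}\label{lem:pure}
There is a function $\kappa(\beta)$, tending to zero as $\beta\to\infty$, such that the following hold for $\beta\ge C$ and large $K$.
\begin{enumerate}
\item $\mathsf d_{TV}(\nu,\tilde\nu)\le e^{-\beta K/5}$.
\item Let $\Psi(g)=\log\E_{\nu^+}e^{\ip g{\bar z-\mathbf 1}}$. For $\|g\|_\infty\le2$ and $r\in\{1,2,3\}$,
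\[
\max_{\omega_1}\sum_{\omega_2,\dots,\omega_r}|\partial_{\omega_1}\cdots\partial_{\omega_r}\Psi(g)|\le e^{-\beta/4}.
\]
In particular $m_v\ge1/2$, and $\|\Cov_{\nu_h^+}(\bar z)\|_\op\le1$ whenever $\|h\|_\infty\le2$.
\item $\log\E_{\nu^+}e^{\ip h{z-m}}\le\kappa(\beta)\|h\|_2^2$ for all $h\in\R^V$.
\end{enumerate}
\end{lem}

\begin{proof}
The event that $z$ has distance at least $K/4$ from every codeword has $\nu$-probability at most $2^Ke^{-\beta K/4}$. The same bound holds under $\nu^+$ for the event that $z$ has at least $K/4$ negative entries. After these events are removed, the two constructions give the same law. This proves the first claim.

Let $n_\gamma\in\{0,1\}^\Omega$ indicate the $\omega$ for which $|\omega\cap\gamma|$ is odd, so that $\|n_\gamma\|_1\le4\Delta|\gamma|$. Each $\omega$ meets at most one polymer of a compatible set. Tilting by $g$ therefore multiplies $\lambda_\gamma$ by $e^{-2\ip g{n_\gamma}}\le e^{16\Delta|\gamma|}$. Fact \ref{fact:kp} and \eqref{eq:kp} give
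\[
\Psi(g)=\sum_\Gamma\varphi(\Gamma)\lambda^\Gamma\Big(e^{-2\sum_{\gamma\in\Gamma}\ip g{n_\gamma}}-1\Big),\qquad\sum_{\Gamma\text{ meets }\omega_1}|\varphi(\Gamma)|\lambda^\Gamma e^{\beta\|\Gamma\|/2}\le3.
\]
The sum in the second claim is thus at most $3\max_{N\ge1}(8\Delta N)^3e^{(16\Delta-\beta/2)N}\le e^{-\beta/4}$.

For the third claim, any specified polymers are all present with probability at most the product of their weights. Summing over the ways to cover a set $I\subseteq V$ by polymers that meet it gives
\[
\nu^+(z_I\equiv-1)\le e^{-\beta|I|/2}\prod_{v\in I}\Big(1+\sum_{\gamma\ni v}e^{-\beta|\gamma|/2}\Big)\le(2e^{-\beta/2})^{|I|}.
\]
Write $h=h'+h''$, where $h''$ keeps the coordinates with $|h_v|>1$. The second claim gives $\log\E e^{2\ip{h'}{z-m}}\le2e^{-\beta/4}\|h'\|_2^2$. The last display and $1-m_v\le e^{-\beta/4}$ give
\[
\log\E e^{2\ip{h''}{z-m}}\le\sum_{v:|h_v|>1}\Big(2e^{-\beta/4}|h_v|+\log\big(1+2e^{4|h_v|-\beta/2}\big)\Big).
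\]
Since $\sup_{t\ge1}t^{-2}\log(1+2e^{4t-\beta/2})\to0$ as $\beta\to\infty$, Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Simulating a Tilted Pure State}

The next lemma shows that a slightly tilted pure state can be simulated from a Gaussian observation of the tilt.

\begin{lem}\label{lem:sim}
For $\beta\ge C$, there is a Markov kernel, not depending on $h$, with the following property. If $\|h\|_\infty=\tO(K^{-1/2})$, it maps $\mathcal N(h,(\log K)^{-6}I)$ to a law within squared Hellinger distance $\tO(1/K)$ of $\nu_h^+$.
\end{lem}

\begin{proof}
Let $N=\lceil\log^2K\rceil$ and $h(\gamma)=\sum_{v\in\gamma}h_v$. The tilted weights are $\lambda_\gamma e^{-2h(\gamma)}$. A polymer larger than $N$ occurs with probability at most $K\sum_{r>N}(3e\Delta e^{2-\beta})^r$, which is negligible. Discard such polymers. The remaining weights are at most $2\lambda_\gamma$.

Consider the following continuous-time chain. Each polymer is proposed at rate $2\lambda_\gamma$. A proposal is kept with probability $\frac12e^{-2h(\gamma)}$, and a kept proposal is inserted if it is compatible with the current set. Each present polymer is deleted at rate $1$. The tilted polymer law is reversible for this chain.

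Run two copies with the same clocks and coins, one started empty and one stationary. Let $D$ be the total size of the polymers present in exactly one copy. An insertion can increase $D$ only if the inserted polymer is incompatible with one of these. By \eqref{eq:kp}, the drift of $D$ is at most $-D+D/2$. So the copies disagree at time $N$ with probability at most $Ke^{-N/2}$, which is negligible.

Only the coins depend on $h$. Except with negligible probability, each point lies in at most $3N$ proposals up to time $N$. By sufficiency of the sample mean, the Gaussian observation can be split into $3N$ independent copies of $\mathcal N(h,3N(\log K)^{-6}I)$. For each proposal $\gamma$, sum one unused copy of each coordinate in $\gamma$. The sum has mean $h(\gamma)$ and variance $o(1)$. Add noise to bring the variance to $1/(2\pi)$, and keep the proposal if the result is negative.

This coin and the correct coin both have success probability $\frac12-h(\gamma)+O(h(\gamma)^2)$. Their squared Hellinger distance is $O(h(\gamma)^4)=\tO(K^{-2})$. Given the proposals, there are at most $3NK$ coins and they are independent. Summing proves the lemma.
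\end{proof}

\section{The Hard Instances}\label{sec:hard}

We now store each block of the latent model in its own register. Fix an absolute constant $\beta$ large enough for Section \ref{sec:register} and such that
\begin{equation}\label{eq:beta}
9\kappa(\beta)+12/\beta\le1/(4C_0).
\end{equation}

A \emph{key} $\theta$ consists of a map $\theta_i:V\to\mathcal A_i$ for each block $i$. It gives the codeword $\sigma\chi_j$ of register $i$ the color $\sigma\theta_i(j)$. Let $\Theta_i$ be the matrix whose $j$th row is $f_i(\theta_i(j))^T$, and let $\mathsf H$ be the matrix with columns $\chi_j$. Set
\[
U_i=\frac1K\operatorname{diag}(m)^{-1}\mathsf H\Theta_i,\qquad\tau^2=\frac1K\sum_v\frac{\Sigma_{vv}}{m_v^2},\qquad R_{i,j}=\bar D_j\bar\Sigma D_jU_i.
\]
By orthogonality of the $\chi_j$ and oddness of the features, $U_i$ reads the color from the mean of a pure state:
\begin{equation}\label{eq:read}
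U_i^T(\sigma\chi_j\odot m)=f_i(\sigma\theta_i(j)).
\end{equation}

\begin{lem}\label{lem:typical}
With probability $1-o(1)$, a uniformly random key satisfies the following for every block $i$.
\begin{enumerate}
\item The fraction of codewords of each color is $1/|\mathcal A_i|+\tO(K^{-1/2})$, and $\|U_i\|_\op\le3$.
\item All entries of $U_i$, and of $U_i^TD_j\Sigma D_jU_i-\tau^2I$ for all $j$, are $\tO(K^{-1/2})$.
\item For each color $c$, the averages of $R_{i,j}$ and of $R_{i,j}\otimes R_{i,j}$ over $\{j:\theta_i(j)=\pm c\}$ differ from their averages over all $j$ by $o(1)$ in Frobenius norm.
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{app}. We call such keys \emph{typical}.

\begin{defn}
The model $A^{s,\theta}$ has two spins $x_1,x_2$ and one register, with main spins $z_i$, for each block $i$. Its energy is the sum of the register energies and $\frac12M^TB_sM$, where
\[
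M=\big(x,(U_i^Tz_i)_i\big),\qquad B_s=(G_s^{-1}+\tau^2\Pi)^{-1},
\]
and $\Pi$ projects onto the coordinates other than $x_1,x_2$. Diagonal terms are constant and are dropped.
\end{defn}

The term $\tau^2\Pi$ compensates for the thermal noise in $M$. The law of the auxiliary spins given $z$ depends on neither $s$ nor $\theta$, so a sample carries the same information as $(x,z)$. We compare $(x,z)$ with an explicit mixture.

\begin{defn}\label{def:ideal}
An \emph{ideal sample} is drawn as follows.
\begin{enumerate}
\item Draw $x$ and one codeword $\sigma_i\chi_{J_i}$ per block with probability proportional to $\Lambda_s(x,c)$, where $c_i=\sigma_i\theta_i(J_i)$.
\item Draw $\phi\sim\mathcal N(G_sf,G_s)$, and put $h_i=\sigma_iD_{J_i}U_i\phi_i$.
\item Independently for each $i$, let $z_i$ be a sample of $\nu^+_{h_i}$ multiplied by $\sigma_i\chi_{J_i}$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:ideal}
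Let $\theta$ be typical. Up to negligible total variation, the law of $(x,z)$ under $A^{s,\theta}$ is the marginal of a law whose density with respect to the ideal law is $1+\tO(K^{-1/2})$ on $\{\|\phi\|_2\le\log K\}$ and zero elsewhere. In particular, the true and ideal laws of $(x,z)$ have squared Hellinger distance $\tO(1/K)$.
\end{lem}

\begin{proof}
By Gaussian integration, the true law is the normalized marginal of
\begin{equation}\label{eq:hs}
\exp\Big(-\tfrac12\phi^T(G_s^{-1}+\tau^2\Pi)\phi+\ip\phi M\Big)\,d\phi\prod_i\nu(z_i).
\end{equation}
Its total mass is $\Omega(1)$, since $B_s\succeq0$. By Lemma \ref{lem:pure}, \eqref{eq:read}, and \eqref{eq:beta},
\[
\E_\nu e^{\ip{U_i\phi_i}z}\le e^{O(\|\phi_i\|_2)+9\kappa(\beta)\|\phi_i\|_2^2}+e^{-\beta K/5+3\sqrt K\|\phi_i\|_2}\le2e^{O(\|\phi_i\|_2)+\|\phi_i\|_2^2/(4C_0)}.
\]
Here we used $3\sqrt K\,t\le\beta K/5+12t^2/\beta$. As $G_s^{-1}\succeq I/C_0$, the region $\|\phi\|_2>\log K$ has negligible mass in \eqref{eq:hs}. It is also negligible under the ideal law.

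On the remaining region, $|\ip\phi M|=\tO(\sqrt K)$. Replacing each $\nu$ by $\tilde\nu$ therefore changes \eqref{eq:hs} negligibly. After this replacement, keep the codewords $\sigma_i\chi_{J_i}$ from the definition of $\tilde\nu$ as variables. The conditional law of $z$ is then the ideal one. By \eqref{eq:read}, the density of $(x,\sigma,J,\phi)$ is proportional to
\[
\exp\Big(-\tfrac12\phi^TG_s^{-1}\phi+\ip\phi f\Big)\cdot\exp\Big(\sum_i\Big[\log\E_{\nu^+}e^{\ip{h_i}{z-m}}-\tfrac{\tau^2}2\|\phi_i\|_2^2\Big]\Big).
\]
The first factor is the ideal density up to normalization. For the second, typicality gives $\|h_i\|_\infty=\tO(K^{-1/2})$. Taylor's theorem and Lemmas \ref{lem:pure} and \ref{lem:typical} then give
\[
\log\E_{\nu^+}e^{\ip{h_i}{z-m}}=\tfrac12h_i^T\Sigma h_i+O(K\|h_i\|_\infty^3)=\tfrac{\tau^2}2\|\phi_i\|_2^2+\tO(K^{-1/2}).\qedhere
\]
\end{proof}

We can now verify the assumptions on the model. The number of registers grows with $k$, so the point is that the constant does not.

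\begin{prop}\label{prop:bounds}
There is an absolute constant $C_*$ such that, for every $k$, all large $K$, and every typical key, the matrix $A=A^{s,\theta}$ satisfies
\[
A_{12}=s,\qquad\|A\|_\op\le C_*,\qquad\|\Cov(\mu_A)\|_\op\le C_*.
\]
Every other coupling is within $\tO(K^{-1/2})$ of its value for disconnected registers.
\end{prop}

\begin{proof}
The bound on $\|A\|_\op$ and the last statement follow from $0\preceq B_s\preceq C_0I$ and Lemma \ref{lem:typical}. Partition $G_s$ according to $x$ and the remaining coordinates. By the Woodbury identity, the $x$-block of $B_s$ is
\[
G_{xx}-G_{xc}(\tau^{-2}I+G_{cc})^{-1}G_{cx}.
\]
The two rows of $G_{xc}$ are supported on disjoint sets of features $u_i$, on which $G_{cc}$ acts as a scalar. Hence the subtracted matrix is diagonal, and $A_{12}=s$.

For the covariance, the description of the auxiliary spins in Section \ref{sec:register} shows that it suffices to prove
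\[
\E\Big(\sum_i\ip{w_i}{\bar z_i}\Big)^2\le C\qquad\text{whenever }\sum_i\|w_i\|_2^2=1.
\]
The square is always $O(K)$. By Lemma \ref{lem:ideal}, we may therefore use the ideal law restricted to $\|\phi\|_2\le\log K$. Given $(x,\sigma,J,\phi)$, the registers are independent, and the conditional variance is at most $1$. By the third-derivative bound in Lemma \ref{lem:pure}, the conditional mean of $\bar z_i$ is
\[
\sigma_i\bar D_{J_i}\bar m+R_{i,J_i}\phi_i,
\]
up to an error of $\ell_2$ norm $O(\sqrt K\|h_i\|_\infty^2)=o(1)$. We bound the two terms under the full ideal law. Under this law, $(x,c,\phi)$ has density $1+o(1)$ with respect to $\Lambda_s$. Given $(x,c,\phi)$, the codewords are independent and uniform within their color classes.

For the first term, let $g_i(j)=\ip{w_i}{\bar D_j\bar m}$. Parseval's identity gives $\frac1K\sum_jg_i(j)^2\le(\Delta+1)\|w_i\|_2^2$. Thus the expected conditional variance of $\sum_i\sigma_ig_i(J_i)$ given the colors is at most $C$. The conditional mean of $\sigma_ig_i(J_i)$ is an odd function of $c_i$, with uniform mean square at most $C\|w_i\|_2^2$. The sum of these means is therefore $\ip{w'}f$ for some $w'$ with $\|w'\|_2\le C$, and Proposition \ref{prop:latent} bounds its second moment.

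For the second term, the conditional second moment of $\sum_i\ip{w_i}{R_{i,J_i}\phi_i}$ given $(x,c,\phi)$ depends on the laws of the $J_i$ only through the averages in Lemma \ref{lem:typical}(3). At a cost of $o(1)\E\|\phi\|_2^2=o(1)$, we may replace the $J_i$ by uniform indices independent of each other and of $\phi$. The second moment is then at most $\max_{i,j}\|R_{i,j}\|_\op^2\,\|\E\phi\phi^T\|_\op\le C$.
\end{proof}

\section{The Sample Complexity Lower Bound}\label{sec:info}

We now state and prove the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C_*$ such that the following holds for every $\delta\in(0,1)$. For all large $n$ and $s\in\{0,1\}$, there is a distribution $\mathcal D_s$ on $n\times n$ interaction matrices satisfying
\[
A_{12}=s,\qquad\|A\|_\op\le C_*,\qquad\|\Cov(\mu_A)\|_\op\le C_*,
\]
such that, for $T\le n^{1-\delta}$,
\[
\mathsf d_{TV}\Big(\E_{A\sim\mathcal D_0}\,\mu_A^{\otimes T},\ \E_{A\sim\mathcal D_1}\,\mu_A^{\otimes T}\Big)\to0\qquad\text{as }n\to\infty.
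\]
\end{thm}

Take $k=\max\{3,\lceil1/\delta\rceil\}$. Let $K$ be the largest power of two with $2+(b+2)(\Delta+1)K\le n$, and pad the model with isolated spins. Then $T=O(K^{1-\delta})$. Let $\mathcal D_s$ be the law of $A^{s,\theta}$ for a uniformly random typical key. Proposition \ref{prop:bounds} gives the stated properties, so it remains to bound the distance.

\subsection{Reduction to an Erasure Experiment}

Draw a uniform key. For each $t\in[T]$, draw $(x^t,\sigma^t,J^t,\phi^t)$ independently as in Definition \ref{def:ideal}, and let $\mathcal O=(x^t,\sigma^t,J^t)_{t\in[T]}$. Let $\bar\phi$ denote $\phi/\log K$ with each coordinate clipped to $[-1,1]$.

A \emph{probe} is a tuple $e=(t,i,j,\alpha)$, where $j\in V$ and $\alpha$ is a feature of block $i$. Given the preceding variables, draw independent signs $\xi_e$ with means $\bar\phi^t_\alpha\,\alpha(\theta_i(j))$. Put $\eta=K^{-1/2}\log^5K$ and $p=2\eta^2$. In the \emph{erasure experiment}, each probe is \emph{open} independently with probability $p$. The observer sees $\mathcal O$, the set of open probes, and their signs.

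\begin{lem}\label{lem:reduce}
If the laws of the observations in the erasure experiment for $s=0$ and $s=1$ have total variation distance $o(1)$, then Theorem \ref{thm:main} holds.
\end{lem}

\begin{proof}
Let $Y_e\sim\mathcal N(\eta\xi_e,1)$. By Fact \ref{fact:pw}, the two laws of $(\mathcal O,Y)$ also have distance $o(1)$. It suffices to simulate the Ising samples from $(\mathcal O,Y)$ with error $o(1)$, without using $s$ or $\theta$. We may assume that the key is typical and that $\|\phi^t\|_2\le\log K$ for all $t$.

Condition on $\theta$, $\mathcal O$, and the $\phi^t$, and let $a_e$ be the mean of $\xi_e$. Relative to $\mathcal N(0,1)$, the density of $Y_e$ is $e^{-\eta^2/2}(\cosh\eta y+a_e\sinh\eta y)$. Both this density and that of $\mathcal N(\eta a_e,1)$ equal
\[
1+\eta a_ey+O\big(\eta^2(1+y^2)e^{\eta|y|}\big).
\]
The two laws therefore have squared Hellinger distance $O(\eta^4)$. There are $O(TK)$ probes, so at a total cost of $\tO(T/K)$ we may treat the $Y_e$ as independent $\mathcal N(\eta a_e,1)$ variables.

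For fixed $t,i$, the vector with coordinates $(\log K)^{-4}\sum_\alpha Y_{(t,i,j,\alpha)}$, $j\in V$, is then Gaussian with mean $K^{-1/2}\Theta_i\phi_i^t$ and scalar covariance $O(\log^{-8}K)\,I$. Multiply it by the known matrix
\[
\sigma_i^tD_{J_i^t}\operatorname{diag}(m)^{-1}K^{-1/2}\mathsf H.
\]
The result has mean $h_i^t$ and independent coordinates of variance $O(\log^{-8}K)$. Add noise to make each variance $(\log K)^{-6}$, apply Lemma \ref{lem:sim}, and multiply by the codeword. This simulates each ideal sample to squared Hellinger error $\tO(1/K)$. By Lemma \ref{lem:ideal}, it simulates each true sample to the same error. The total is $\tO(T/K)=o(1)$.
\end{proof}

\subsection{The Likelihood on a Forest}

Call a pair $(i,j)$ a \emph{label}. Form a bipartite multigraph on samples and labels as follows. Sample $t$ has an edge to each of its own labels $(i,J_i^t)$, and each open probe $(t,i,j,\alpha)$ adds an edge from $t$ to $(i,j)$. Let $\mathcal G$ record this graph, the type of each edge, and the signs $\sigma^t_i$. Call $\mathcal G$ \emph{good} if it is a forest (so it has no parallel edges) and each sample shares at most $k$ labels with other samples.

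\begin{lem}\label{lem:good}
For every typical key and either $s$, the graph $\mathcal G$ is good with probability $1-o(1)$.
\end{lem}

\begin{proof}
Given the key, the edges at different samples are independent. The codewords of a sample have joint density $O(1)$ relative to uniform, and $p\ge1/K$. Hence any $r$ specified edges at one sample are all present with probability at most $O(1)p^r$.

There are $O(K)$ labels, and $O(1)$ possible edges between a sample and a label. So the expected number of cycles through $r\ge1$ samples is at most $\vartheta^r$, for some $\vartheta=O(TKp^2)=\tO(K^{-\delta})$. The sum over $r$ is $o(1)$. In a forest, a sample with $k+1$ shared labels is joined through them to $k+1$ distinct samples. The expected number of such configurations is $O(T\vartheta^{k+1})=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We verify the hypothesis of Lemma \ref{lem:reduce}. We will repeatedly use the following property of a forest: every nonempty set of samples contains a sample that shares at most one label with the others in the set. We call removing such samples one at a time \emph{peeling}.

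\emph{Step 1: removing the normalization.} Let $\rho_s(x,c)=\Lambda_s(x,c)\prod_i|\mathcal A_i|$ and $\rho_s(c)=\sum_x\rho_s(x,c)$. Each color is uniform under $\Lambda_s$, so
\begin{equation}\label{eq:marg}
\text{the uniform average of $\rho_s(c)$ over all colors but one is identically $1$.}
\end{equation}
Let $Z_s(\theta)$ be the mean of $\rho_s(c)$ when the codewords are independent and uniform. This is multilinear in the color frequencies of the registers. Expanding around uniform frequencies, the linear terms vanish by \eqref{eq:marg}. For typical keys, it follows that $Z_s(\theta)=1+\tO(1/K)$, and so $Z_s(\theta)^T=1+o(1)$.

The joint law of the key and the observations is
\[
\mathbb P_s=\mathrm{Unif}(\theta)\,\mathrm{pr}(\mathcal G)\,Z_s(\theta)^{-T}\prod_{t=1}^Tw_{s,t}(\theta).
\]
Here $\mathrm{pr}(\mathcal G)$ is the probability of $\mathcal G$ when all codewords are uniform, $c_i^t=\sigma_i^t\theta_i(J_i^t)$, and
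\[
w_{s,t}(\theta)=\rho_s(x^t,c^t)\ \E_{\Lambda_s}\Bigg[\prod_{e=(t,i,j,\alpha)\text{ open}}\frac{1+\xi_e\,\bar\phi_\alpha\,\alpha(\theta_i(j))}2\ \Bigg|\ x=x^t,\ c=c^t\Bigg].
\]
Let $\mathbb Q_s$ be the measure obtained by omitting $Z_s(\theta)^{-T}$ and restricting to good $\mathcal G$. Summing $w_{s,t}$ over $x^t$ and the observed signs $\xi_e$ leaves $\rho_s(c^t)$. By \eqref{eq:marg} and peeling, $\E_\theta\prod_t\rho_s(c^t)=1$ on every forest. Thus $\mathbb Q_s$ has total mass at most $1$.

On the event that $\theta$ is typical and $\mathcal G$ is good, $\mathbb Q_s=(1+o(1))\mathbb P_s$. This event has $\mathbb P_s$-probability $1-o(1)$ by Lemmas \ref{lem:typical} and \ref{lem:good}. Hence $\|\mathbb P_s-\mathbb Q_s\|_1=o(1)$. It now suffices to show that, for all observations with good $\mathcal G$, the quantity $\E_\theta\prod_tw_{s,t}(\theta)$ does not depend on $s$. The key in this expectation is uniform and unconditioned.

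\emph{Step 2: removing the pad.} Condition on the $\fG$-orbit of every key entry $\theta_i(j)$. The entries remain independent, each uniform on its orbit. Let $\bar w_{s,t}$ be the conditional mean of $w_{s,t}$.

The factor $w_{s,t}$ depends only on the labels adjacent to $t$. It is unchanged when one element of $\fG$ acts on all of their entries, by Proposition \ref{prop:latent}(1) and the oddness of clipping. When $t$ is peeled, average its factor over the labels that it does not share with the remaining samples. The result is a $\fG$-invariant function of at most one entry. It is therefore constant on that entry's orbit, and equals $\bar w_{s,t}$. Peeling all samples gives
\[
\E_\theta\prod_tw_{s,t}=\E_\theta\prod_t\bar w_{s,t}.
\]

The edges at $t$ lead to distinct labels, and a feature that is not $\fG$-invariant has mean zero on every orbit. Let $N_t$ be the number of open probes of sample $t$, and let $u_i^t=u_i(c_i^t)$. Then
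\begin{equation}\label{eq:wbar}
\bar w_{s,t}=2^{-N_t}\,\E_{\Lambda_s}\Bigg[\mathbf 1\{x=x^t\}\prod_{i\in[b]}(1+u_iu_i^t)\prod_{e=(t,i,j,u_i)\text{ open}}\Big(1+\xi_e\,\bar\phi_{u_i}\,u_i(\theta_i(j))\Big)\Bigg].
\end{equation}

\emph{Step 3: matching marginals.} Each factor in the two products in \eqref{eq:wbar} belongs to a different label. If that label is adjacent to no other sample, averaging over its key entry replaces the factor by $1$. Since $\mathcal G$ is good, at most $k$ factors remain for each $t$. The resulting expectation involves only the law of $(x,(u_i,\phi_{u_i})_{i\in S})$ for some $|S|\le k$. By Proposition \ref{prop:latent}(2), it is the same for $s=0$ and $s=1$, whatever the entries at the shared labels. Taking the product over $t$ and averaging over those entries completes the proof.
\end{proof}

\section{Extension: A Separation from Glauber Dynamics}\label{sec:dyn}

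In continuous-time Glauber dynamics, each site is resampled from its conditional law at the rings of an independent rate-one Poisson clock. As in \cite{BGS,GM}, an update is observed even when it does not change the spin. In this section, implicit constants depend only on $C_1,C_2$.

\begin{prop}\label{prop:dyn}
For all $C_1,C_2,\varepsilon>0$, there is a time $t_0$, independent of $n$, with the following property. Suppose the rows of $A$ have $\ell_2$ norm at most $C_1$ and $\|\Cov(\mu_A)\|_\op\le C_2$. Then the updates of sites $1$ and $2$ in a stationary trajectory of length $t_0$ determine $A_{12}$ to within $\varepsilon$ with probability at least $0.9$.
\end{prop}

\begin{proof}
Let $g_i(X)=\sum_{v\ge3}A_{iv}X_v$ for $i=1,2$. Divide time into $N$ windows of length $w$. In a window, let $E$ be the event that sites $1,2$ are updated exactly five times, in the order $2,1,1,2,1$. Let $E_\pm\subset E$ be the event that the first, second, fourth, and fifth of these updates give $-1,\mp1,+1,\pm1$. Let $p_\pm(X)$ be the probability of $E_\pm$ given $E$ and the starting state $X$.

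Suppose first that $g_1,g_2$ stayed fixed during the window. The third update erases the outcome of the second, so the probabilities of $E_+$ and $E_-$ would differ only through the factor
\[
e^{\mp(g_1-A_{12})}e^{\pm(g_1+A_{12})}=e^{\pm2A_{12}}.
\]
They would thus equal $e^{\pm2A_{12}}q(X)$, where $q(X)$ has a positive lower bound in terms of $C_1$ and $\max_i|g_i(X)|$.

Now condition on the update times of sites $1,2$. The state has law $\mu_A$ at all times, and between these updates the other sites follow a stationary reversible chain. The Dirichlet form of $g_i$ for that chain is at most $C_1^2$. The mean squared increment of $g_i$ over each such interval is therefore at most $2wC_1^2$. Coupling the five updates with their fixed-field versions gives
\[
\E\big|p_\pm(X)-e^{\pm2A_{12}}q(X)\big|=O(\sqrt w).
\]

We also have $\E g_i^2\le C_1^2C_2$. By stationarity and Markov's inequality, two things hold with probability $0.95$. The errors above average to $O(\sqrt w)$ over the windows, and at least half of the windows start with $\max_i|g_i|=O(1)$. The latter implies that the average $\bar q$ of $q(X)$ over the windows is $\Omega(1)$.

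Let $N_\pm$ count the windows in which $E_\pm$ occurs. Chebyshev's inequality for martingales shows that, with total probability at least $0.9$, we have $\bar q=\Omega(1)$ and
\[
\frac{N_\pm}{N\Pr(E)}=e^{\pm2A_{12}}\bar q+O\Big(\sqrt w+\frac1{\sqrt N\Pr(E)}\Big).
\]
Choose $w$ small and then $N$ large, and output $\frac14\log(N_+/N_-)$.
\end{proof}

\section{Conclusions and Open Questions}

The reduction of Gaitonde and Mossel from learning to covariance bounds has the optimal exponent of $n$, already for one edge at constant accuracy. A polynomial improvement must use a further property of the model or a different kind of data. We leave two questions.

\begin{question}
Is the sample complexity at constant accuracy at least $n/\mathrm{polylog}(n)$?
\end{question}

Our proof fixes $k$ before letting $n$ grow, so it does not quantify the $o(1)$ in the exponent. The pad also uses exponentially many colors in $b$.

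\begin{question}
Does the lower bound persist if all unit linear forms have bounded fourth moments?
\end{question}

Both parts of the construction use heavy tails. The latent model has distant atoms, and a register aligns with any given codeword with probability about $1/(2K)$.

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $D$ be a large absolute constant. We choose $DK$ checks in sequence, using each $v\in V$ as the \emph{root} $D$ times. Call a point \emph{full} once it has been used $3000D$ times as a non-root. At most $K/1000$ points are ever full. Given the root $v$, draw $(v',v'')$ uniformly, conditioned on the points $v,v',v'',v+v'+v''$ being distinct and the last three not being full. These points form the check. For large $K$, the conditioning event has probability at least $0.996$. Every point lies in at most $\Delta=3001D$ checks.

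Let $z$ have distance $r$ from the code, and suppose first that $r\ge K/100$. A uniform triple $(v,v',v'')$ gives $z_vz_{v'}z_{v''}z_{v+v'+v''}=-1$ with probability
\[
\tfrac12\Big(1-\sum_j\widehat z(j)^4\Big)\ge\tfrac12\big(1-(1-2r/K)^2\big)\ge0.01.
\]
The conditional violation probabilities of our $DK$ checks therefore sum to at least $0.006DK$. By Azuma's inequality, $\Pr(\viol(z)<K)\le4^{-K}$ for large $D$. A union bound handles all such $z$.

Now suppose $1\le r<K/100$. After multiplying by a codeword, we may assume that $z$ is $-1$ on a set $S$ of size $r$. Each of the $Dr$ checks rooted in $S$ is violated unless another of its points lies in $S$, which has conditional probability at most $4r/K$. At least half of them are satisfied with probability at most $2^{Dr}(4r/K)^{Dr/2}$. The union bound over $S$ is
\[
\sum_{1\le r<K/100}\Big[\frac{eK}r\Big(\frac{16r}K\Big)^{D/2}\Big]^r\le\sum_{r\ge1}4^{-r}=\frac13
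\]
for large $D$. Thus, with positive probability, $\viol(z)\ge r$ for every $z$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:typical}]
Fix a block and omit its index. Hoeffding's inequality gives the color frequencies. They imply $\Theta^T\Theta/K=I+o(1)$, so $\|U\|_\op\le2\|\Theta\|_\op/\sqrt K\le3$.

Each column of $\Theta$ is uniform on $\{-1,1\}^K$, and any two columns are independent. Hoeffding's inequality bounds every entry of $U$ by $K^{-1/2}\log K$, except with negligible probability. Moreover $U^TD_j\Sigma D_jU=\Theta^TS_j\Theta/K$, where $S_j$ is a deterministic matrix orthogonally conjugate to $\operatorname{diag}(m)^{-1}\Sigma\operatorname{diag}(m)^{-1}$. Thus $\|S_j\|_\op\le4$ and $\mathrm{tr}\,S_j=\tau^2K$. Apply Fact \ref{fact:hw} with $t=\log K$ to each column, and to the concatenation of each pair of columns. A union bound over $j$ proves the second claim.

For the third, let $\Phi_j$ be either $R_j$ or $R_j\otimes R_j$. Its Frobenius norm is always $O(1)$, and it changes by $O(K^{-1/2})$ when one key entry changes. Put $a_j=\mathbf 1\{\theta(j)=\pm c\}-2/|\mathcal A|$. For $j\ne j'$, replace $\theta(j)$ by an independent copy inside $\Phi_j$ and $\Phi_{j'}$. This shows that $\E\,a_ja_{j'}\ip{\Phi_j}{\Phi_{j'}}=O(K^{-1/2})$. Hence
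\[
\E\Big\|\frac1K\sum_ja_j\Phi_j\Big\|_F^2=O(K^{-1/2}).
\]
Markov's inequality and the first claim complete the proof.
\end{proof}

\end{document}
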